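# Tight Bounds for Internal-Regret Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greenwald, Li, and Marks bound the expected internal regret of polynomial regret matching, with $n$ actions, $t$ rounds and exponent $p\ge2$, by $\sqrt{(p-1)t}\,(n-1)^{1/p}$. We determine how far this bound can be improved. Once $t$ exceeds a fixed polynomial in $n$ and $p$, the worst-case regret of every such algorithm over fixed reward schedules is, up to absolute constants,
$$\sqrt{pt}\;n^{\max\{2/p-1/2,\,0\}}.$$
So their exponent of $n$ is sharp at $p=2$ and at no larger $p$, and the true exponent vanishes at $p=4$. For $n\ge 11$ and horizons beyond a polynomial in $n$, the exponential link suffers regret $\Omega(\sqrt{t\ln n})$ at every learning rate. For $1<p<2$, their bound $((n-1)t)^{1/p}$ is tight up to a constant against adaptive opponents as $t\to\infty$. The main tool is a fixed sequence of rewards that moves the potential accumulated in a whole block of the regret matrix into one entry.

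## 1 Introduction

In this paper we determine how much internal regret the standard regret-matching algorithms can be made to suffer. In each of $t$ rounds an agent plays one of $n$ actions and then sees the rewards of all of them. Its regret for the pair $(i,j)$ is what it would have gained by playing $j$ whenever it played $i$. Its internal regret is the largest of these quantities. A regret-matching algorithm passes each of them through a link function $f$, treats the results as transition rates between actions, and plays a stationary distribution.

The link $f(v)=v^+$ gives the procedure of Hart and Mas-Colell [2000, Theorem A], a close relative of that of Foster and Vohra [1999]. For $f(v)=(v^+)^{p-1}$ with $p\ge2$, the analysis of Cesa-Bianchi and Lugosi [2003] gives regret $O(\sqrt{pt}\,n^{2/p})$. Greenwald, Li, and Marks [2006], henceforth GLM, reduce $n^{2/p}$ to $(n-1)^{1/p}$ and also treat $1<p<2$. Tuning $p$, or using an exponential link (see also Stoltz and Lugosi [2005]), gives $O(\sqrt{t\ln n})$, which remains the standard bound [Lu et al., 2025].

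We show that over long horizons the correct factor is $n^{2/p-1/2}$ for $2\le p\le4$, and a constant for $p\ge4$. The factor $\sqrt p$ is necessary, and so is the factor $\sqrt{\ln n}$ for the exponential link. In particular, the worst-case internal regret of Hart and Mas-Colell's procedure has order $\sqrt{nt}$. These lower bounds hold on schedules fixed before play begins, and for every rule of choosing among stationary distributions.

The known upper bounds control a potential that aggregates all $n^2$ regrets. To match them, a schedule must make the potential large and then gather it into a single regret. The second task is difficult, because the regrets of an action freeze when the agent stops playing it, and because a fixed schedule cannot see which regrets are large. Section 4 accomplishes it with a construction that does not depend on the link.

The closest earlier lower bounds that we know are of two kinds. Some apply to all algorithms: $\Omega(\sqrt t)$ for internal regret [Stoltz, 2005], and the swap-regret bounds of Blum and Mansour [2007] and Ito [2020]. They imply no growth of internal regret with $n$. Others concern the external regret of exponential weights [Syrgkanis et al., 2015, Gravin et al., 2017]. We borrow the idea of retiring actions one at a time from the swap-regret constructions, and the use of constant and alternating rewards from the work on exponential weights. Very negative regrets are also used to block moves by Anagnostides et al. [2025], in their study of potential games.

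## 2 Regret Analysis

### 2.1 Online Decision Problem

We use the model of GLM. The action set is $A=\{1,\dots,n\}$ with $n\ge2$. In round $u$ an algorithm $\mathcal L$ chooses a distribution $q_u$ on $A$ as a function of the history. An action $a_u$ is drawn from $q_u$, and a reward function $r_u:A\to[0,1]$ is revealed.

A *schedule* is a sequence $\{r_u\}$ fixed in advance. An *adaptive opponent* may instead choose $r_u$ as a function of the history before round $u$.

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

### 2.2 Regret

The cumulative regret matrix has entries
$$R_t^{ij}=\sum_{u\le t}\mathbf 1[a_u=i]\,\bigl(r_u(j)-r_u(i)\bigr).$$
Its diagonal is zero, so its largest entry is nonnegative. GLM state their bounds for $R_t/t$.

**Definition 1** *The worst-case internal regret of $\mathcal L$ is $W_t=\sup\mathbb E[\max_{i,j}R_t^{ij}]$, where the supremum is over schedules.*

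A round in which all rewards are equal changes no regret, so a lower bound on $W_t$ may use fewer than $t$ rounds. By averaging, it may also use a random schedule drawn before play begins.

## 3 Regret Matching

A *link* is a nondecreasing function $f:\mathbb R\to\mathbb R_+$ for which $F(v)=\int_{-\infty}^vf$ is finite. The polynomial link is $f(v)=(v^+)^{p-1}$ with $p>1$. The exponential link is $f(v)=e^{\eta v}$ with $\eta>0$.

**Definition 2** *An algorithm is an $f$-matcher if, after every history and for every reward function $r$,*
$$\sum_{i,j}q_u(i)\,f(R_{u-1}^{ij})\,\bigl(r(j)-r(i)\bigr)\le0. \tag{1}$$

These are the $(f,\Phi_{\rm INT})$-regret-matching algorithms of GLM. We call $q_u(i)f(R^{ij}_{u-1})$ the *flow* from $i$ to $j$. Applying (1) to the indicators of a set and of its complement gives the following.

**Observation 3** *The flow out of any set of actions equals the flow into it. Hence (1) holds with equality for every $r\in\mathbb R^A$.*

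Define the potential $N_u=\|R_u^+\|_p$ (the entrywise norm) for the polynomial link, and $N_u=\eta^{-1}\ln\sum_{i,j}e^{\eta R_u^{ij}}$ for the exponential link. Each is a convex function of $R_u$ with a subgradient proportional to $(f(R_u^{ij}))_{i,j}$. Observation 3 and Doob's inequality therefore give:

**Observation 4** *Against any schedule or adaptive opponent, $N_u\ge\max_{i,j}R_u^{ij}$ is a submartingale, and $\Pr[\max_{u\le t}N_u>D]\le\mathbb E[N_t]/D$ for all $D>0$.*

We use two estimates from the proofs of Theorems 13 and 15 of GLM:
$$\mathbb E[N_t^p]\le(n-1)t\quad(1<p\le2),\qquad\quad \mathbb E[N_t]\le\frac{2\ln n}{\eta}+\frac{\eta t}2\quad(\text{exponential link}). \tag{2}$$
Their proofs bound one conditional increment at a time, so they also cover adaptive opponents.

## 4 General Lower-Bounding Theorem

Split the actions into sets $P$ and $Q$. When $P$ earns more than $Q$, the entries in $P\times Q$ lose potential at a rate given by the flow from $P$ to $Q$. The same amount of flow must return, and it raises the potential of the entries that carry it. We will leave it only one entry through which to return. For this we need a way of making the agent play prescribed actions in turn.

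**Definition 5 (Sweep)** *Let $H\ge1$ and $1/\gamma\ge4$ be integers. Put $\epsilon=\gamma^2/(4n^2)$ and $L=24n^3H/\gamma^3$. A $(\gamma,H)$-sweep of a list $S=(s_1,\dots,s_k)$ of distinct actions consists of $k$ stages of $L$ rounds. In stage $l$,*
$$r(s_j)=\begin{cases}1-j\epsilon&\text{if }j\ge l,\\ 1-\gamma&\text{if }j<l.\end{cases}$$
*Each $i\notin S$ must have a witness $w(i)\in A$ with $r(w(i))-r(i)\ge\gamma/2$ in every round of the sweep. A round of stage $l$ is stray if the action played is not $s_l$.*

**Lemma 6** *Suppose that at the start of a sweep $R^{ij}\ge-H$ for $i,j\in S$, and $R^{i\,w(i)}\ge-H$ for $i\notin S$. If no entry exceeds $H$ during the sweep, then at most $\gamma L$ of its rounds are stray.*

**Proof** Each play of $i\notin S$ raises $R^{i\,w(i)}$ by at least $\gamma/2$, so $i$ is played at most $4H/\gamma$ times.

Each play of $s_j$ before stage $j$ raises $R^{s_js_{j-1}}$ by $\epsilon$, so there are at most $2H/\epsilon$ such plays. At the end of stage $j$ we therefore have
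$$R^{s_js_k}\ge-H-n\epsilon(L+2H/\epsilon).$$
Each later play of $s_j$ raises this entry by $\gamma-k\epsilon\ge\gamma/2$. So there are at most $(2/\gamma)(4nH+n\epsilon L)$ later plays.

Since $8n/\gamma\le1/\epsilon$, each action accounts for at most $3H/\epsilon+2n\epsilon L/\gamma$ stray rounds. This quantity equals $\gamma L/n$. ■

**Theorem 7 (Funnel Theorem)** *Let $(P,Q)$ be a partition of $A$, let $g\in P$ and $h\in Q$, and let $D\ge1$ be an integer. There is a fixed sequence of $K\le Cn^{16}D$ reward functions with the following property.*

*Let $f$ be any link. Present the sequence to an $f$-matcher after any history whose regret matrix $x$ has all entries at least $-D$. With conditional probability at least $3/4$, either some entry exceeds $D$ at some time from the start of the sequence to its end, or the final regret matrix $z$ satisfies*
$$2F(z_{hg})\ \ge\sum_{(i,j)\in P\times Q}F(x_{ij})\;-\;n^2F(-D)\;-\;2nf(D)\sqrt K. \tag{3}$$

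**Proof** The sequence consists of two sweeps.

The first is a $(\gamma,D)$-sweep of $Q$, with $h$ listed last and $\gamma=1/(40000n^4)$. Its stage length is $L=24n^3D/\gamma^3$. The actions of $P$ earn $0$, except that $g$ earns $1-\gamma$ in the last stage. Their witness is $h$.

The second is a $(1/4,H')$-sweep of $P$, with $H'=3\gamma L$. Action $h$ earns $1/4$ and has witness $g$. The other actions of $Q$ earn $0$ and have witness $h$. The stage length is $L'=4608n^3\gamma L$, so this sweep lasts $K'\le nL'\le L/8$ rounds. Altogether $K\le2nL\le Cn^{16}D$.

For a round $u$ of the second sweep, put
$$O_u=\mathbf 1[a_u\in P]\sum_{j\in Q}f(R_{u-1}^{a_uj}),\qquad I_u=\mathbf 1[a_u\in Q]\sum_{j\in P}f(R_{u-1}^{a_uj}).$$
By Observation 3, the variables $(O_u-I_u)\mathbf 1[\max_{i,j}R^{ij}_{u-1}\le D]$ are martingale differences. They are bounded by $nf(D)$. By Chebyshev's inequality, their sum is at most $2nf(D)\sqrt K$ with probability at least $3/4$. Fix an outcome for which this holds and no entry ever exceeds $D$. Then
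$$\sum_uO_u\le\sum_uI_u+2nf(D)\sqrt K. \tag{4}$$

Lemma 6 applies to the first sweep. Let $y$ be the regret matrix at its end, and note that $D\le\gamma L$. The matrix $y$ has three properties.

1. *If $(i,j)\in P\times Q$, then $y_{ij}\ge x_{ij}$.* Indeed, $r(j)\ge1-\gamma\ge r(i)$ throughout the first sweep.

2. *If $i,j\in P$, or $i,j\in Q$, or $(i,j)=(h,g)$, then $y_{ij}\ge-D-2\gamma L\ge-H'$.* An action of $P$ is played at most $\gamma L$ times. An action of $Q$ is played at most $2L$ times, and rewards within $Q$ differ by at most $\gamma$. The entry $(h,g)$ loses at most $\gamma L$ before the last stage and at most $\gamma L$ during it.

3. *If $(i,j)\in Q\times P$ and $(i,j)\neq(h,g)$, then $y_{ij}\le-D-2K'$.* This entry never rises in the first sweep. During the stage of $i$ we have $r(j)=0$, and $i$ is played at least $(1-\gamma)L$ times. So $y_{ij}\le D-(1-\gamma)^2L\le-L/2$.

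By property 2, Lemma 6 also applies to the second sweep, in which each $i\in P$ is therefore played at least $3L'/4$ times. Each such play lowers $R^{ij}$, for every $j\in Q$, by an amount in $[1/2,1]$. Hence $z_{ij}\le D-3L'/8\le-D$. Since $F(v)-F(v-\delta)\le f(v)$ for $0\le\delta\le1$, property 1 gives
$$\sum_uO_u\ge\sum_{P\times Q}\bigl(F(y_{ij})-F(z_{ij})\bigr)\ge\sum_{P\times Q}F(x_{ij})-|P||Q|F(-D). \tag{5}$$

Each play of $h$ in the second sweep raises $R^{hg}$ by at least $1/2$, and $f(v)\le2(F(v+\delta)-F(v))$ for $\delta\ge1/2$. So the pair $(h,g)$ contributes at most $2F(z_{hg})$ to $\sum_uI_u$. By property 3, the other entries of $Q\times P$ remain at most $-D-K'$. They contribute at most $nK'f(-D-K')\le nF(-D)$. Thus
$$\sum_uI_u\le2F(z_{hg})+nF(-D). \tag{6}$$
Since $|P||Q|+n\le n^2$, inequalities (4)–(6) give (3). ■

## 5 Bounds for Specific Link Functions

### 5.1 Polynomial Link Functions

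We begin with $p\ge2$ and write
$$\kappa=n^{\max\{2/p-1/2,\,0\}}.$$
The upper bound comes first, because the lower bound uses it. GLM use the balance of flow to cancel the first-order change in the potential. The next lemma shows that balance also limits the second-order change.

**Lemma 8** *Let $p>2$ and $x\in\mathbb R_+^{n\times n}$. Let $q$ be a distribution with $\sum_{i,j}q_ix_{ij}^{p-1}(\lambda_j-\lambda_i)=0$ for all $\lambda\in\mathbb R^A$. Then*
$$\sum_{i,j}q_ix_{ij}^{p-2}\le5\kappa^2\|x\|_p^{p-2}.$$

**Proof** We may assume $\|x\|_p=1$. Taking $\lambda$ to be the indicator of $\{j:q_j=0\}$ shows that $x_{ij}=0$ whenever $q_i>0=q_j$. So we may restrict all indices to the support of $q$.

Put $\Sigma=\sum_iq_i^{p/2-1}$ and $\lambda_j=\Sigma^{1/p}q_j^{-1/2}$. Considering the cases $v\le1/\lambda_j$ and $v>1/\lambda_j$ shows that $v^{p-2}\le\lambda_j^{2-p}+\lambda_jv^{p-1}$ for $v\ge0$. Hence
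$$\sum_{i,j}q_ix_{ij}^{p-2}\le\Sigma^{2/p}+\sum_{i,j}q_ix_{ij}^{p-1}\lambda_j=\Sigma^{2/p}+\sum_{i,j}q_ix_{ij}^{p-1}(2\lambda_i-\lambda_j),$$
where the equality uses the hypothesis.

A term of the last sum is positive only if $q_j>q_i/4$. For each $i$ there are at most $4/q_i$ such $j$. By Hölder's inequality, that sum is at most
$$\Bigl(\sum_i\frac4{q_i}(2q_i\lambda_i)^p\Bigr)^{1/p}=2\cdot4^{1/p}\,\Sigma^{2/p}\le4\Sigma^{2/p}.$$
Finally, $\Sigma\le1$ if $p\ge4$, and $\Sigma\le n^{2-p/2}$ by concavity if $p\le4$. In both cases $\Sigma^{2/p}\le\kappa^2$. ■

**Theorem 9** *Let $p\ge2$ and $t\ge pn$. Against any schedule or adaptive opponent, every polynomial matcher satisfies*
$$\mathbb E\bigl[\max_{i,j}R_t^{ij}\bigr]\le\mathbb E[N_t]\le9\kappa\sqrt{pt}.$$

**Proof** For $p=2$ this follows from (2), so let $p>2$. The function $G(z)=\|z^+\|_p^2$ is twice continuously differentiable where $z^+\ne0$. There, as in Cesa-Bianchi and Lugosi [2003] and the proof of Lemma 16 of GLM, differentiation gives
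$$\tfrac12\,y^{\top}\nabla^2G(z)\,y\le(p-1)\|z^+\|_p^{2-p}\sum_{i,j}(z_{ij}^+)^{p-2}y_{ij}^2. \tag{7}$$

Put $\nu=(p+1)n^{2/p}$, $x=R_{u-1}$ and $y=R_u-R_{u-1}$. Then $\|y\|_p\le n^{1/p}$ and $y_{ij}^2\le\mathbf 1[a_u=i]$. Suppose that $N_{u-1}\ge\nu$. Every $z$ on the segment from $x$ to $x+y$ satisfies
$$\|z^+\|_p\ge\frac{N_{u-1}}{1+1/p},\qquad(z_{ij}^+)^{p-2}\le e\,(x_{ij}^+)^{p-2}+(p+1)^{p-2}.$$
For the second inequality, consider $x_{ij}\ge p$ and $x_{ij}<p$ separately.

The first-order term in the Taylor expansion of $G$ has conditional mean zero. So (7) and Lemma 8 give
$$\mathbb E_{u-1}[N_u^2-N_{u-1}^2]\le(p-1)\Bigl(5e^2\kappa^2+en\bigl(\tfrac{p+1}{\nu}\bigr)^{p-2}\Bigr)\le40p\kappa^2. \tag{8}$$

Now let $Z_u=(N_u-\nu-n^{1/p})^+$ and $\Delta=N_u-N_{u-1}$. If $N_{u-1}<\nu$, then $Z_{u-1}=Z_u=0$. Otherwise, we use $Z_u^2\le(Z_{u-1}+\Delta)^2$, $Z_{u-1}\le N_{u-1}$ and $\mathbb E_{u-1}[\Delta]\ge0$ to obtain
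$$\mathbb E_{u-1}[Z_u^2-Z_{u-1}^2]\le\mathbb E_{u-1}[2N_{u-1}\Delta+\Delta^2]\le40p\kappa^2,$$
where the last step is (8). Hence $\mathbb E[N_t]\le\kappa\sqrt{40pt}+(p+2)n^{2/p}$. The last term is at most $2p\kappa\sqrt n\le2\kappa\sqrt{pt}$. ■

The lower bound needs a schedule that fills a block of the regret matrix with potential. Split $A$ into sets $U$ and $V$ of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Given an integer $k\ge1$ and independent uniform signs $\xi_{uj}$, let
$$r_u(i)=\tfrac12\quad(i\in U),\qquad r_u(j)=\tfrac12+\tfrac14\bigl(\xi_{uj}-k^{-1/2}\bigr)\quad(j\in V). \tag{9}$$

**Lemma 10** *There are absolute constants $b,n_0,C>0$ such that the following holds for $2\le p\le4$, $n\ge n_0$ and $k\ge Cn^4$. For every polynomial matcher there are a nonrandom time $s\le2nk$ and a choice $(P,Q)\in\{(U,V),(V,U)\}$ such that, under (9),*
$$\Pr\Bigl[\sum_{(i,j)\in P\times Q}F(R_s^{ij})\ge b\,n^2k^{p/2}\Bigr]\ge b.$$

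**Proof** See appendix.

**Lemma 11** *For $p\ge2$, $n\ge2$ and $t\ge Cp^2n^2$, every polynomial matcher has $W_t\ge c\sqrt{pt}$.*

**Proof** See appendix.

**Theorem 12** *There are absolute constants $c,C>0$ such that, for $p\ge2$, $n\ge2$ and $t\ge C\max\{n^{50},p^2n^2\}$, every polynomial matcher satisfies*
$$c\,\sqrt{pt}\;n^{\max\{2/p-1/2,\,0\}}\ \le\ W_t\ \le\ 9\,\sqrt{pt}\;n^{\max\{2/p-1/2,\,0\}}.$$

**Proof** The upper bound is Theorem 9. If $p\ge4$ or $n<n_0$, then $\kappa$ is bounded and Lemma 11 gives the lower bound. So let $p\le4$ and $n\ge n_0$.

Put $k=\lfloor t/(4n)\rfloor$ and take $s\le t/2$ and $(P,Q)$ from Lemma 10. Run (9) for $s$ rounds. Then run the sequence of Theorem 7 with $D=\lceil Bn\sqrt t\,\rceil$, where $B\ge1$ is an absolute constant chosen below. This sequence has length $K=O(n^{17}\sqrt t)\le t/2$.

Under (9), each entry is a martingale with increments bounded by $1$, plus a drift of total size at most $s/(4\sqrt k)\le D/2$. By Chebyshev's inequality and a union bound, some entry of $R_s$ is below $-D$ with probability at most $4/B^2$. By Observation 4 and Theorem 9, some entry exceeds $D$ by time $t$ with probability at most $18/B$. Choose $B$ so that
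$$\tfrac34\bigl(b-4/B^2\bigr)-18/B\ge b/2.$$

Since $F(-D)=0$, Theorem 7 shows that, with probability at least $b/2$,
$$2F(z_{hg})\ge b\,n^2k^{p/2}-2nD^{p-1}\sqrt K.$$
The first term is at least $c\,n^{2-p/2}t^{p/2}$. The second is $O(n^{25/2}t^{p/2-1/4})$, which is at most half the first when $t\ge Cn^{50}$. On this event $z_{hg}\ge c\,n^{2/p-1/2}\sqrt t$, and the theorem follows by taking expectations. ■

For $1<p<2$, our lower bound needs an adaptive opponent. It matches (2).

**Theorem 13** *Fix $n\ge2$ and $1<p<2$. For all sufficiently large $t$ and every polynomial matcher, some adaptive opponent forces $\mathbb E[\max_{i,j}R_t^{ij}]\ge c\,(nt)^{1/p}$, where $c$ is absolute.*

**Proof** Give actions $2,\dots,n$ a common reward, and write $d_u=r_u(2)-r_u(1)$. The only nonzero entries are then $y=R^{1j}$, which is the same for all $j\ge2$, and $x_j=R^{j1}$. Balance at $j$ reads
$$q(1)f(y)=q(j)f(x_j). \tag{10}$$

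While $y\le0$ and $u\le2n$, take $d_u=\pm3^{u-2n-1}$, with the plus sign exactly when $q_u(1)\ge1/2$. In each round, with probability at least $1/2$, the entry of the action played rises. It then becomes positive, because $|d_u|$ exceeds the sum of all earlier step sizes. By (10), an action with $x_j>0$ is not played while $y\le0$. So $n$ such successes force $y>0$, and we reach $y>0$ with probability at least $1/2$. Condition on this event.

From then on take $d_u=-y$ if $y>0$, and $d_u=1$ if $y=0$. By (10), as long as some $x_j\le0$, only such actions are played. After a number of rounds whose expectation is bounded in terms of $n$, all $x_j$ are positive and action $1$ has been played again, so that $y=0$.

Play now proceeds in cycles. At $y=0$ the agent must play $1$, which sets $y=1$. Each play of $j\ge2$ then adds $1$ to $x_j$, until another play of $1$ ends the cycle.

By (10), the number of cycles completed while $x_j=v$ is geometric with mean $v^{p-1}$, independently for different $v$. So the number completed before $x_j$ passes $M$ has mean $(1+o(1))M^p/p$ and variance $O(M^{2p-1})$. By Chebyshev's inequality, after $m=\lfloor t/8\rfloor$ cycles we have $F(x_j)/m\to1$ in probability for each $j$. With probability tending to one, these cycles end before round $t/2$.

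Now apply Theorem 7 with $P=\{2,\dots,n\}$, $Q=\{1\}$ and $D=\lceil10(nt)^{1/p}\rceil$. Both $K$ and $2nf(D)\sqrt K$ are $o(t)$. By (2) and Observation 4, the unconditional probability that an entry exceeds $D$ by time $t$ is at most $1/10$. So $2F(z_{hg})\ge(1-o(1))(n-1)m$ with probability at least $3/8-1/10-o(1)$, which gives the claim. ■

### 5.2 Exponential Link Functions

For the exponential link $F(0)>0$, so there is potential to gather before play has begun. This accounts for the term $(\ln n)/\eta$ in (2). The next lemma accounts for the term $\eta t$.

**Lemma 14** *Let $n\ge3$, $t\ge Cn^4$ and $\eta\ge\sqrt{(\ln n)/t}$. The exponential matcher has $W_t\ge c\min\{\eta,1\}\,t$.*

**Proof** See appendix.

**Theorem 15** *There are absolute constants $c,C>0$ such that, for $n\ge11$, $t\ge Cn^{80}$ and every $\eta>0$, the exponential matcher has $W_t\ge c\sqrt{t\ln n}$. If moreover $n^{-2}t^{-1/2}\le\eta\le1$, then*
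$$W_t\ge c\Bigl(\frac{\ln n}\eta+\eta t\Bigr).$$

**Proof** For $\eta\ge\sqrt{(\ln n)/t}$, both claims follow from Lemma 14.

Next let $n^{-2}t^{-1/2}\le\eta\le\sqrt{(\ln n)/t}$. Apply Theorem 7 to the empty history, with $|P|=\lfloor n/2\rfloor$ and $D=\lceil10\ln n/\eta\rceil$. Then $K\le t$ and $|P||Q|\ge n^2/5$. By (2) and Observation 4, an entry exceeds $D$ with probability at most $1/4$. Multiplying (3) by $\eta$ shows that, with probability at least $1/2$,
$$2e^{\eta z_{hg}}\ge\frac{n^2}5-n^{-8}-2e\,n^{11}\eta\sqrt K\ge\frac{n^2}5-2\ge2n.$$
Here we used $n^{11}\eta\sqrt K=O(n^{20}t^{-1/4})$. Thus $W_t\ge(\ln n)/(2\eta)$, which gives both claims in this range.

Finally let $\eta<n^{-2}t^{-1/2}$. For $s=\lfloor n^2\sqrt t\rfloor$ rounds, give reward $1$ to action $1$ and reward $0$ to the others. All the weights $f(R^{ij})$ remain in $[1/e,e]$, so balance at action $1$ gives $1-q_u(1)\ge1/(1+e^2)\ge1/9$. Hence $\mathbb E[\sum_jR_s^{j1}]\ge s/9$, and $W_t\ge s/(9n)\ge c\sqrt{t\ln n}$. ■

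### 5.3 Summary of Bounds

| Link | Condition | Bound of GLM | True order | Lower bound uses |
|---|---|---|---|---|
| $(v^+)^{p-1}$ | $1<p<2$ | $((n-1)t)^{1/p}$ | $(nt)^{1/p}$ | adaptive opponent |
| $(v^+)^{p-1}$ | $2\le p\le4$ | $\sqrt{(p-1)t}\,(n-1)^{1/p}$ | $\sqrt t\;n^{2/p-1/2}$ | fixed schedule |
| $(v^+)^{p-1}$ | $p\ge4$ | $\sqrt{(p-1)t}\,(n-1)^{1/p}$ | $\sqrt{pt}$ | fixed schedule |
| $e^{\eta v}$ | best $\eta$, $n\ge11$ | $2\sqrt{t\ln n}$ | $\sqrt{t\ln n}$ | fixed schedule |

Table 1: Worst-case expected cumulative internal regret, for the horizons specified in Theorems 12, 13 and 15.

### 5.4 Optimal Parameters

Minimizing the bound of GLM leads to $p=(2+o(1))\ln n$. They also find that, for $n\ge13$, the tuned exponential link has a smaller bound than any polynomial link.

The algorithms themselves rank differently when $n$ is large and $t\ge Cn^{80}$. Both tuned algorithms then have worst-case regret of order $\sqrt{t\ln n}$. The cubic link ($p=4$) uses neither $n$ nor $t$, and has regret at most $18\sqrt t$ whenever $t\ge4n$. Among exponents $p\ge2$, the rate in Theorem 12 is within a constant of its minimum exactly when $4-O(1/\ln n)\le p\le O(1)$.

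## 6 Future Work

We have not optimized the powers of $n$ in our conditions on $t$, and we do not know the shortest horizon at which these rates take hold. We also leave open the internal regret for $1<p<2$ on fixed schedules. Since Theorem 7 does not depend on the link, it may help in assessing the links between polynomial and exponential that GLM propose.

## Appendix

**Proof of Lemma 10** Put $\sigma=\sqrt k$ and $T=2nk$, and note that $|U||V|\ge n^2/5$. All constants below are uniform in $p\in[2,4]$. In the first $T$ rounds, one of $U$ and $V$ is played at least $nk$ times. So one of the following two cases applies.

*Case 1: with probability at least $1/2$, $V$ is played at least $nk$ times.* For every $i\in U$,
$$\sum_{j\in V}R_T^{ji}=\frac14\sum_{u\le T:\,a_u\in V}\bigl(1/\sigma-\xi_{ua_u}\bigr).$$
The sum of the signs is a martingale with variance at most $T$. It exceeds $n\sigma/2$ with probability at most $8/n$. So, with probability at least $1/2-8/n$, the average entry of $V\times U$ is at least $\sigma/4$. Jensen's inequality gives the lemma with $s=T$ and $(P,Q)=(V,U)$.

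*Case 2: with probability at least $1/2$, some action of $U$ is played at least $k$ times.* Define
$$Y_u=\Bigl(\frac1{|U||V|}\sum_{(i,j)\in U\times V}\bigl((R_u^{ij})^+\bigr)^p\Bigr)^{1/p},\qquad \omega_u(i)=\sum_{j\in V}f(R_{u-1}^{ij})\quad(i\in U).$$
By Jensen's inequality, $\sum_{i\in U}\omega_u(i)\le|U||V|\,Y_{u-1}^{p-1}$.

The columns indexed by $U$ are identical, and the entries in $U\times U$ vanish. Hence every $i\in U$ receives the same flow $\varphi_u$, and balance gives $q_u(i)\omega_u(i)=\varphi_u$. If $\varphi_u>0$, then
$$\sum_{i\in U}\omega_u(i)=\varphi_u\sum_{i\in U}\frac1{q_u(i)}\ge\varphi_u|U|^2.$$
Therefore
$$q_u(i)\,\omega_u(i)\le Y_{u-1}^{p-1}\qquad\text{for all }i\in U. \tag{11}$$

Each of the following three events has probability at least $9/10$.

(a) *$Y_u\le600\sigma$ for all $u\le T$.* Theorem 9 gives $\mathbb E[N_T]\le26n^{2/p}\sigma$, and $Y_u\le\sqrt5\,n^{-2/p}N_u$. Now apply Observation 4.

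(b) *For all $i\in U$,*
$$\sum_{u\le T}\mathbf 1[Y_{u-1}\le600\sigma]\,\bigl(\mathbf 1[a_u=i]-q_u(i)\bigr)\,\omega_u(i)\le Cn^3\sigma^p.$$
The summands are martingale differences bounded by $n^2(600\sigma)^{p-1}$. Apply Chebyshev's inequality at $\sqrt{10nT}$ times this bound, and take a union bound over $i$.

(c) *Every $i\in U$ that is played at least $k$ times satisfies $\sum_{u\le T}\mathbf 1[a_u=i]\,\omega_u(i)\ge c\,n\sigma^{p+1}$.* Fix $i$. List the vectors $(\xi_{uj})_{j\in V}$ of the rounds in which $i$ is played, and continue the list with fresh signs when those rounds run out. Since $a_u$ is drawn without seeing the signs of round $u$, the listed vectors are independent and uniform. Their coordinates thus define independent simple random walks $S_j$ for $j\in V$. After $l\le k$ plays of $i$, we have $R^{ij}\ge(S_j(l)-\sigma)/4$.

By Donsker's theorem, for large $k$ the event that $S_j(l)\ge2\sigma$ for all $l\in[k/2,k]$ has probability at least an absolute constant $\beta>0$. By Chernoff's bound, it occurs for at least $\beta|V|/2$ indices $j$, except with probability $e^{-\beta|V|/8}$. When it does, at least $k/3$ of the first $k$ plays of $i$ have $\omega_u(i)\ge(\beta|V|/2)(\sigma/4)^{p-1}$. A union bound over $i$ gives (c), provided $n_0$ is large.

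With probability at least $1/5$, the events (a)–(c) and the event defining Case 2 all occur. Applying (11) to an action played at least $k$ times, we then get
$$\sum_{u=0}^{T-1}Y_u^{p-1}\ge c\,n\sigma^{p+1}-Cn^3\sigma^p\ge c\,T\sigma^{p-1},$$
since $\sigma/n^2$ exceeds a large constant. In view of (a), a constant fraction of the times $u<T$ must have $Y_u\ge c\sigma$. Averaging over $u$ yields a nonrandom $s$ with $\Pr[Y_s\ge c\sigma]\ge c$. This is the lemma with $(P,Q)=(U,V)$. ■

The remaining two proofs use the rewards
$$r_u(1)=\tfrac34-\tfrac12d_u,\qquad r_u(2)=\tfrac34+\tfrac12d_u,\qquad r_u(j)=0\quad(j\ge3), \tag{12}$$
where $|d_u|\le1/2$. We write $X_u=R_u^{12}$ and $Y_u=R_u^{21}$. A play of action $1$ or $2$ adds $d_u$ to $X-Y$.

**Proof of Lemma 11** Under (12), the columns $j\ge3$ are never positive. So no flow enters or leaves these actions, and $q_u(1)f(X_{u-1})=q_u(2)f(Y_{u-1})$. Once $j\ge3$ has been played, $R^{j1}>0$, so $j$ is never played again. Consequently $X_u-Y_u$ is always within $n/2$ of $\sum_{v\le u}d_v$.

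Let $\psi(x,y)=\|(x^+,y^+)\|_p$, and write $\Psi_u=\psi(X_u,Y_u)=M_u+B_u$. Here $M_u$ is the sum of the first-order terms, with the gradient taken as $0$ where $\psi=0$. Conditionally on the schedule, $M$ is a martingale with increments bounded by $1/2$. By convexity, $B$ is nondecreasing.

For $x,y>0$,
$$\partial_x^2\psi=(p-1)\frac{x^{p-2}y^p}{\psi^{2p-1}}\ge\frac{p-1}{\psi}\Bigl(\frac x\psi\Bigr)^p\Bigl(\frac y\psi\Bigr)^p.$$
If $x,y\ge2pn$ and $|x-y|\le2n$, then $(x/y)^p\in[1/e,e]$, so the right side is at least $cp/\psi$. The same holds for $\partial_y^2\psi$. It follows that
$$B_u-B_{u-1}\ge cp/\Psi_{u-1} \tag{13}$$
whenever $a_u\le2$, $|d_u|=1/2$, $\Psi_{u-1}\ge8pn$ and $|X_{u-1}-Y_{u-1}|\le n$.

Put $s=\lfloor t/3\rfloor$. The schedule has three phases.

1. For $s$ rounds, the $d_u$ are independent and uniform on $\{\pm1/2\}$. Call their sum $Z$.
2. For $s$ rounds, $d_u=-Z/s$.
3. For $\lfloor\theta s\rfloor$ rounds, $d_u$ alternates between $1/2$ and $-1/2$. The absolute constant $\theta<1$ is chosen below.

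Throughout the third phase, $|X-Y|\le n$.

In the first phase $X$ and $Y$ are mean-zero martingales. Hence
$$\mathbb E[\max\{X_s,Y_s\}]=\tfrac12\mathbb E|X_s-Y_s|\ge\tfrac12\bigl(\mathbb E|Z|-n/2\bigr)\ge c\sqrt s.$$
The variable $J=\max\{X_s,Y_s\}+M_{2s}-M_s$ satisfies $J\le\Psi_{2s}$, $\mathbb E[J]\ge c\sqrt s$ and $\mathbb E[J^2]\le Cs$. By the Paley–Zygmund inequality, $\Pr[\Psi_{2s}\ge\alpha\sqrt s]\ge\alpha$ for an absolute constant $\alpha\in(0,1)$.

Take $\theta=\alpha^3/8$. By Kolmogorov's inequality, $M$ stays within $\alpha\sqrt s/4$ of $M_{2s}$ throughout the third phase, except with probability $\alpha/2$.

With probability at least $\alpha/2$, both of these events occur. Let $\Psi_*$ be the final value of $\Psi$. Throughout the third phase we then have
$$8pn\le\tfrac34\alpha\sqrt s\le\Psi_u\le\Psi_*+\tfrac12\alpha\sqrt s\le2\Psi_*.$$
Moreover, $\Psi_*$ is at least the increase of $B$ over that phase. So (13) gives $\Psi_*\ge(\lfloor\theta s\rfloor-n)\,cp/(2\Psi_*)$, and therefore $\Psi_*\ge c\sqrt{pt}$. Finally, $\max\{X,Y\}\ge\Psi_*/\sqrt2$ at the end. ■

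**Proof of Lemma 14** Put $s=\lfloor t/3\rfloor$. For $s$ rounds, give reward $1$ to actions $1$ and $2$, and reward $0$ to the others. Row $1$ stays nonpositive and column $1$ stays nonnegative. Balance gives $(n-1)q_u(1)\ge1-q_u(1)$, so $q_u(1)\ge1/n$. Likewise $q_u(2)\ge1/n$. By Chebyshev's inequality, with probability at least $1/2$ each of the two actions is played at least $s/(2n)$ times. Condition on such a history. At this point $X=Y=0$.

Now use (12) for $2s$ rounds, with $d_u=1/2,-1/2,1/2,\dots$. For $j\ge3$, the inequalities
$$R^{1j}\le\min\{X,0\}-\frac s{2n},\qquad R^{2j}\le\min\{Y,0\}-\frac s{2n},\qquad R^{j1}\ge0$$
hold at the start and are preserved. Put $\delta=ne^{-\eta s/(2n)}$. Our assumptions give $\delta\le t^{-2}$.

The flow into $\{3,\dots,n\}$ is at most $\delta$, and the flow out of this set is at least its probability. So it has probability at most $\delta$ in each round. Balance at actions $1$ and $2$ shows that the flows $q(1)e^{\eta X}$ and $q(2)e^{\eta Y}$ agree within a factor $1+\delta$. Together these facts give
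$$\Bigl|q(1)-\frac1{1+e^{\eta(X-Y)}}\Bigr|\le2\delta.$$

Except with probability $t\delta$, only actions $1$ and $2$ are played in these rounds. In that case $X-Y=0$ before each round with $d_u=1/2$, and $X-Y=1/2$ before each round with $d_u=-1/2$. So the final value of $X$ has conditional expectation at least
$$\frac s2\Bigl(\frac12-\frac1{1+e^{\eta/2}}-2(t+2)\delta\Bigr)\ge\frac s4\tanh\frac\eta4-1\ge c\min\{\eta,1\}\,t.$$
Since internal regret is nonnegative, removing the conditioning costs at most a factor of two. ■

## References

I. Anagnostides, E. Tewolde, B. H. Zhang, I. Panageas, V. Conitzer, and T. Sandholm. Convergence of regret matching in potential games and constrained optimization. arXiv:2510.17067, 2025.

A. Blum and Y. Mansour. From external to internal regret. *Journal of Machine Learning Research*, 8:1307–1324, 2007.

N. Cesa-Bianchi and G. Lugosi. Potential-based algorithms in on-line prediction and game theory. *Machine Learning*, 51(3):239–261, 2003.

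D. Foster and R. Vohra. Regret in the on-line decision problem. *Games and Economic Behavior*, 29:7–35, 1999.

N. Gravin, Y. Peres, and B. Sivan. Tight lower bounds for multiplicative weights algorithmic families. In *ICALP*, pages 48:1–48:14, 2017.

A. Greenwald, Z. Li, and C. Marks. Bounds for regret-matching algorithms. In *International Symposium on Artificial Intelligence and Mathematics*, 2006.

S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 68(5):1127–1150, 2000.

S. Ito. A tight lower bound and efficient reduction for swap regret. In *Advances in Neural Information Processing Systems*, 2020.

Z. Lu, Y. J. Sun, and Z. Zhang. Sparsity-based interpolation of external, internal and swap regret. arXiv:2502.04543, 2025.

G. Stoltz. *Incomplete Information and Internal Regret in Prediction of Individual Sequences*. PhD thesis, Université Paris-Sud, 2005.

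G. Stoltz and G. Lugosi. Internal regret in on-line portfolio selection. *Machine Learning*, 59:125–159, 2005.

V. Syrgkanis, A. Agarwal, H. Luo, and R. E. Schapire. Fast convergence of regularized learning in games. In *Advances in Neural Information Processing Systems*, 2015.
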